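# The Price of Preventing Model Collapse: Asymptotically Optimal Creator Compensation under Parametric Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative AI (GenAI) model that is retrained on a platform's contents drifts away from consumers' preferences unless creators keep supplying human work. We determine the cost of stopping this drift in the multi-period version of the platform model of Chaimanowong (2026). In each period, a smooth, well-specified model of fixed dimension is refitted to $N$ contents from the previous period, and we let $N\to\infty$.

When the training bias is negligible and the platform knows the model, the least long-run profit loss over all dynamic compensation strategies is asymptotic to $\Lambda_*(c_\eta/N)^{2/3}$. Here $c_\eta$ is an explicit price of human content, and $\eta$ is the miss rate of an AI-detector used to decide payments. The constant $\Lambda_*$ does not depend on the detector. A perfect detector is therefore worth only a constant factor, and this factor is the same for all such training procedures. Optimal training sets contain of order $N^{1/3}$ human contents on average.

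Without a perfect detector, schemes that are nondecreasing in current revenue, including revenue thresholds, lose at least order $N^{-1/2}$. For maximum likelihood training, a rule based on the previous period's revenue attains the optimal order. We also obtain the sharp asymptotics for training with a vanishing but non-negligible bias.

## 1 Introduction

Content platforms are both an outlet for GenAI and a source of its training data. When a model is good, creators prefer using it to paying the cost of manual work. The next model is then trained on the output of the present one, and training errors accumulate. The resulting deterioration is known as *model collapse* (Shumailov et al., 2024).

A platform can resist collapse by paying for human work. If it cannot verify how a content was made, however, GenAI users collect part of every payment. How much does it cost to keep the model accurate, whom should the platform pay, and how much would an AI-detector save? Three lines of research bear on these questions.

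*Exogenous human data:* Retraining can be stabilized by mixing in real data or by accumulating past data (Bertrand et al., 2024; Gerstgrasser et al., 2024). Marchi et al. (2026) and Turgeman and Tirer (2026) study how much real data is needed. For exponential families, the diffusion approximation of Jangjoo, Marsili and Roudi (2025) gives a stationary squared error of order $1/n$ with $n$ fresh human samples per generation. In these works the human data follow a fixed distribution and have no price.

*Targeted data:* Amin et al. (2025) use a boosting argument to show that outside labels, focused on a model's failures, sustain improvement. Castro, Gao and Martin (2023) illustrate that the choice of injected human data matters for homogenization. In both cases the trainer selects the data directly.

*Incentives:* Yao et al. (2024) study competition between human creators and GenAI. Baumann, Akçay and Plotkin (2026) and Dai et al. (2026) study the feedback from creators' behavior to model quality. Lundström-Imanov (2026) proposes provenance subsidies in a model with a reduced-form cost of collapse.

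In this work, we solve the platform's long-run problem to leading order in the training set size $N$. We assume that a smooth, well-specified model of fixed dimension is retrained on the latest contents (Condition 2.2). For negligible training bias, the results are as follows.

1. A platform that knows the model has optimal loss $(1+o(1))\Lambda_*(c_\eta/N)^{2/3}$ (Theorem 4.2). It can approach this loss mainly through flat bounties on small sets of contents. It buys $n\asymp N^{1/3}$ human contents per training set and holds the squared model error to $O(1/n^2)$.
2. A perfect detector, used to decide payments, divides this loss by $(c_1/c)^{2/3}$ in the limit, where $c$ is the cost of manual creation (Corollary 4.3). This factor does not depend on the preferences, the model class or the training loss.
3. Unless the detector is perfect, payments that are nondecreasing in current revenue lose at least order $N^{-1/2}$, however they are adapted over time. Untargeted human data obey the same bound even with a perfect detector (Theorem 5.1).
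4. For maximum likelihood training, a bounty on the previous period's top-earning niches, backed by an occasional revenue multiplier, attains the order $N^{-2/3}$. It needs no access to the model (Theorem 5.2).

The closest work is Chaimanowong (2026), whose single-period game we adopt. That paper analyzes revenue-threshold schemes and simulates them over ten periods. It leaves open the optimal dynamic strategy and the quantitative effect of compensated human content on collapse, which are the questions we address.

Our limit problem is an ergodic singular control problem (Hynd, 2012), and the exponent $2/3$ is familiar from small transaction costs (Soner and Touzi, 2013). The lower bound uses the occupation-measure method of Kurtz and Stockbridge (2001) and Cai, Rosenbaum and Tankov (2017). In that literature the price and the directions of control are given. Here both are derived from the creators' equilibrium and the training procedure. All proofs are in the Appendix.

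## 2 Model

Let $\mathcal X\subset\mathbb R^d$ be compact and let $p$ be a positive probability density on it. We write $\langle F\rangle:=\int_{\mathcal X}Fp\,dx$ and $p(S):=\langle\mathbf 1_S\rangle$. All functions are measurable, and pointwise statements on $\mathcal X$ hold almost everywhere.

### 2.1 Basic Setups

Consumers and creators each form a unit continuum distributed by $p$. A creator $x$ can produce the content $x$ manually at cost $c>0$, or draw a content from a GenAI density $g$ for free. Staying out is dominated by GenAI, so we omit that option.

Let $h(x)\in[0,1]$ be the probability of manual creation, and let $H:=\langle h\rangle$ be the *human share*. The content density is $q=hp+(1-H)g$. With $s:=g/p$ and $y:=q/p$, this reads
$$y=h+(1-H)s .$$

Fix an engagement elasticity $\alpha\in(0,1)$ and a commission $\gamma\in(0,1)$, and put $a:=1-\gamma$. The content $x$ earns its creator $V(x):=a\,y(x)^{-\alpha}$. The platform's revenue is $\gamma\langle y^{1-\alpha}\rangle$.

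### 2.2 Compensation Schemes and Equilibrium Concept

An AI-detector with *miss rate* $\eta\in[0,1]$ never flags a human content, and flags each GenAI content with probability $1-\eta$. Thus $\eta=0$ is a perfect detector. The case $\eta=1$ is the detector-free game of Chaimanowong (2026).

A *compensation scheme* pays $W(x;q)\ge0$ for an unflagged content $x$ and $W^{\rm F}(x;q)\ge0$ for a flagged one. A GenAI content receives $W^{\rm AI}:=\eta W+(1-\eta)W^{\rm F}\ge\eta W$ in expectation.

**Definition 2.1.** The strategy $h$ is an *equilibrium* if $u:=c+\langle(V+W^{\rm AI})s\rangle$ is finite and
$$V+W\ge u\ \text{ on }\{h>0\},\qquad V+W\le u\ \text{ on }\{h<1\}.\tag{1}$$

The platform's profit is at most $\gamma$. We call the shortfall its *loss*:
$$L=\gamma\langle f(y)\rangle+\langle Wh+W^{\rm AI}(1-H)s\rangle,\qquad f(y):=\alpha+(1-\alpha)y-y^{1-\alpha}.$$
The function $f$ is convex, with $f(1)=f'(1)=0$. Put $\kappa:=\gamma\alpha(1-\alpha)/2$. Since $\gamma f(y)\ge\kappa(1-y)_+^2$, we have
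$$\|q-p\|_1=2\langle(1-y)_+\rangle\le2\sqrt{L/\kappa}.\tag{2}$$

### 2.3 Retraining

Creators live for one period. In period $t$ they have access to a model $g_{\theta_t}$, where $\theta_t$ lies in a bounded neighborhood $\Theta$ of $0\in\mathbb R^k$ and $\theta_1$ is arbitrary. The platform posts a scheme, and an equilibrium with content density $q_t$ and loss $L_t$ is played. A third party then draws $X_1,\dots,X_N$ independently from $q_t$ and releases $\theta_{t+1}=\hat\theta_N(X_1,\dots,X_N)$.

A *platform strategy* chooses each scheme, and an equilibrium of it, as a possibly randomized function of the history. Its *long-run loss* is
$$\mathcal L_N:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EL_t .$$
Let $\mathcal L_N^*(\eta)$ be the infimum over all platform strategies.

**Condition 2.2 (Regular Training).** There are constants $C_0,\delta_0>0$ and vectors $b_N\to0$ such that the following hold for large $N$.

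* **(R1)** We have $g_0=p$, and $\|g_\theta/p-1\|_\infty\ge|\theta|/C_0$ on $\Theta$. For some bounded $\phi:\mathcal X\to\mathbb R^k$ and all $|\theta|\le\delta_0$,
$$\|g_\theta/p-1-\theta\cdot\phi\|_\infty\le C_0|\theta|^2 .$$
* **(R2)** For each $\delta>0$ there is $\delta'>0$ such that $\mathbb P_q[|\hat\theta_N|>\delta]=O(1/N)$, uniformly over densities with $\|q-p\|_1\le\delta'$.
* **(R3)** For $|\theta|\le\delta_0$ there are bounded functions $\psi_\theta:\mathcal X\to\mathbb R^k$ with $\int\psi_\theta g_\theta=0$ and $\|\psi_\theta-\psi_0\|_\infty\le C_0|\theta|$. The matrix $\Sigma:=\langle\psi_0\psi_0^\top\rangle$ is positive definite. Whenever the sampling density $q$ satisfies $D:=\|q-g_\theta\|_1\le\delta_0$,
$$\hat\theta_N=\theta+b_N+\frac1N\sum_{i=1}^N\psi_\theta(X_i)+R,\qquad\|R\|_{L^4}\le C_0\Big(D^2+\frac1N+|b_N|^2+|b_N||\theta|\Big).$$

We call $b_N$ the *training bias* and $\psi:=\psi_0$ the *influence function*. By (R1), $\langle\phi\rangle=0$ and the Fisher information $I:=\langle\phi\phi^\top\rangle$ is positive definite. Moreover,
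$$\gamma\langle f(g_\theta/p)\rangle=Q(\theta)+O(|\theta|^3)\quad\text{near }0,\qquad Q(\theta):=\kappa\,\theta^\top I\theta.\tag{3}$$

The condition covers the usual smooth estimators.

**Lemma 2.3.** Let $\Theta$ be compact and convex, and assume (R1). Let $\hat\theta_N$ minimize
$$\frac1N\sum_i\ell(\theta,X_i)+\varsigma_N\,\mathrm{pen}(\theta)$$
over $\Theta$, where $0\le\varsigma_N\to0$. Assume that:

* $\ell$ and $\mathrm{pen}$ are $C^3$ in $\theta$, with uniformly bounded derivatives of orders $0$ to $3$;
* $\int\nabla\ell(\theta,\cdot)g_\theta=0$ for $\theta$ near $0$;
* $\langle\ell(\theta,\cdot)\rangle$ is uniquely minimized at $0$, with positive definite Hessian $J_0$;
* either $\varsigma_N\equiv0$ or $\nabla\mathrm{pen}(0)\ne0$.

Then Condition 2.2 holds with $\psi=-J_0^{-1}\nabla\ell(0,\cdot)$ and $b_N=-\varsigma_NJ_0^{-1}\nabla\mathrm{pen}(0)$. For the likelihood loss $\ell=-\log g_\theta$, we have $\psi=I^{-1}\phi$.

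### 2.4 Discussion and Comments

The platform affects training only through payments, which depend on a content and its flag. It cannot remove contents or reweight the training set.

Our lower bounds allow the platform to know $p$, the training procedure and the current model. The strategy that attains the sharp constant uses this knowledge. The rule in §5.2 observes only market outcomes, which is closer to the information assumed by Chaimanowong (2026).

## 3 The Price of Human Content

Two kinds of scheme suffice for our upper bounds. The *multiplier* $M\ge0$ pays $W=W^{\rm F}=MV$. The *bounty* of depth $\bar h\in(0,1]$ on a set $S\subset\mathcal X$ pays
$$W=w(\bar h)\mathbf 1_S,\qquad W^{\rm F}=0,\qquad w(\bar h):=c+a-a(1+\bar h)^{-\alpha}.$$

**Lemma 3.1.** For every density $g$, every bounty and every multiplier admits an equilibrium. Every equilibrium under the multiplier $M$ satisfies
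$$L\le1+M,\qquad y\ge\Big(1+\frac{c}{a(1+M)}\Big)^{-1/\alpha}.$$

A large multiplier thus brings $q$ close to $p$ in $L^1$ at bounded cost, however poor the current model is.

Now suppose that $g$ is close to $p$. A bounty on a small set makes a fraction of about $\bar h$ of the creators there work manually. Per unit of consumer mass in the set, the platform pays for $\bar h+\eta$ contents and loses $\gamma f(1+\bar h)$ through over-supply. This suggests defining
$$c_\eta(\bar h):=\frac{\gamma f(1+\bar h)+(\bar h+\eta)\,w(\bar h)}{\bar h},\qquad c_\eta:=\inf_{0<\bar h\le1}c_\eta(\bar h).$$
A direct calculation gives
$$c_0=c,\qquad c_1=c+a\alpha+\min_{0<\bar h\le1}\frac{c+f(1+\bar h)}{\bar h}.\tag{4}$$
The next result shows that, to first order, no scheme buys human content for less than $c_\eta$ per unit.

**Proposition 3.2 (Price of Human Content).** There are $\delta_1,C>0$, depending only on $(\alpha,\gamma,c)$, such that the following hold whenever $e:=\|s-1\|_\infty\le\delta_1$.

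1. Every equilibrium under every scheme satisfies $u\ge a+c-Ce$ and $L\ge\langle Wh\rangle\ge cH/2$. If also $L\le\delta_1$, then
$$L\ge\gamma\langle f(s)\rangle+\big(c_\eta-C(e+L)\big)H .$$
2. Suppose that $\delta:=e+p(S)\le\delta_1$. Every equilibrium under the bounty of depth $\bar h$ on $S$ has $h=0$ outside $S$ and $|h-\bar h|\le C\delta$ on $S$. Its loss satisfies
$$L\le\gamma\langle f(s)\rangle+\big(\bar h\,c_\eta(\bar h)+C\delta\big)p(S).$$

## 4 Long-Run Analysis

A unit of human content at $x$ moves the next parameter by about $\psi(x)$. Let $\mathcal K$ be the convex hull of the support of the law of $\psi$ under $p$. It is compact, and it contains $0$ in its interior because $\langle\psi\rangle=0$ and $\Sigma\succ0$. The gauge
$$\|v\|_{\mathcal K}:=\inf\{t>0:v\in t\mathcal K\}$$
measures the human share needed to produce a small move $v$.

A heuristic calculation gives the scale of the loss. Sampling makes $\theta_t$ behave like a random walk with step variance $1/N$. Confining it to radius $\epsilon$ takes an average push of order $1/(N\epsilon)$, while the distortion costs $\epsilon^2$. These balance at $\epsilon=N^{-1/3}$.

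To state the exact answer, define for $\lambda>0$, $\nu\ge0$ and $b\in\mathbb R^k$
$$\Lambda_\lambda(\nu,b):=\inf_{\rho,F}\int_{\mathbb R^k}\Big(Q\rho+\lambda\Big\|\frac\nu2\Sigma\nabla\rho-b\rho+F\Big\|_{\mathcal K}\Big)dz.\tag{5}$$
The infimum is over probability densities $\rho\in W^{1,1}(\mathbb R^k)$ with finite second moment and divergence-free fields $F\in L^1(\mathbb R^k;\mathbb R^k)$. One can think of $\rho$ as the stationary law of the model error. The second term is the cost of maintaining it. Put $\Lambda_*:=\Lambda_1(1,0)$.

**Lemma 4.1.** The function $\Lambda_\lambda(\nu,b)$ is finite and continuous in $(\nu,b)$, and positive when $(\nu,b)\ne(0,0)$. For $t>0$,
$$\Lambda_\lambda(t^3\nu,t^2b)=t^2\Lambda_\lambda(\nu,b),\qquad\Lambda_\lambda(\nu,0)=\Lambda_*(\lambda\nu)^{2/3},\qquad\Lambda_\lambda(0,b)=\lambda\|-b\|_{\mathcal K}.$$

Write $\tau_N:=N^{-2/3}+|b_N|$. Our main result is the following.

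**Theorem 4.2 (Optimal Dynamic Compensation).** Assume Condition 2.2 and fix $\eta\in[0,1]$. As $N\to\infty$,
$$\mathcal L_N^*(\eta)\sim\Lambda_{c_\eta}(1/N,b_N)\asymp\tau_N .$$
The same asymptotics hold if the platform may only post a bounty or a multiplier as a function of $\theta_t$, and has no say in equilibrium selection. In particular:

1. If $b_N=o(N^{-2/3})$, then
$$\mathcal L_N^*(\eta)\sim\Lambda_*\Big(\frac{c_\eta}N\Big)^{2/3}.$$
For any strategies with $\mathcal L_N\sim\mathcal L_N^*(\eta)$, the upper and lower long-run averages of $\mathbb EH_t$ are both asymptotic to $\frac23\Lambda_*c_\eta^{-1/3}N^{-2/3}$.
2. If $N^{2/3}|b_N|\to\infty$, then $\mathcal L_N^*(\eta)\sim c_\eta\|-b_N\|_{\mathcal K}$.

In the first case, an optimal training set contains on average about $\frac23\Lambda_*(N/c_\eta)^{1/3}$ human contents.

The detector enters Theorem 4.2 only through the number $c_\eta$. Since (5) gives $\Lambda_{\lambda'}\le(\lambda'/\lambda)\Lambda_\lambda$ for $\lambda'\ge\lambda$, we obtain the value of detection.

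**Corollary 4.3 (Value of an AI-Detector).** Under Condition 2.2, with $c_1$ as in (4),
$$\limsup_{N\to\infty}\frac{\mathcal L_N^*(1)}{\mathcal L_N^*(0)}\le\frac{c_1}c .$$
The ratio converges to $(c_1/c)^{2/3}$ if $b_N=o(N^{-2/3})$, and to $c_1/c$ if $N^{2/3}|b_N|\to\infty$.

## 5 Revenue-Based Compensation Schemes

### 5.1 Paying for Current Revenue

Call a scheme *revenue-monotone* if $W(x;q)$ is a nondecreasing function of the content's current revenue $V(x)$. The threshold schemes $w\mathbf 1[V\ge\underline v]$ of Chaimanowong (2026) are examples. Call human creation *untargeted* if $h$ is constant, so that human contents are fresh draws from $p$.

**Theorem 5.1.** Assume Condition 2.2 and fix $\eta$. There is $c'>0$ such that, for all large $N$,
$$\mathcal L_N\ge c'\big(N^{-1/2}+|b_N|^{2/3}\big)$$
for every platform strategy in which each period is of one of the following types:

1. $\eta>0$ and the scheme is revenue-monotone;
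2. human creation is untargeted.

The ratio of this bound to $\tau_N$ tends to infinity. A revenue-monotone scheme never induces human work in an over-supplied niche. When the model is good, it can only fill shallow gaps, and almost all of its payments go to GenAI contents. A bounty deliberately over-supplies a small set, so a substantial fraction of the paid contents are human.

### 5.2 Paying for Past Revenue

Revenue still shows where a bounty should go. The *lagged rule* with parameters $(K,\delta,M)$ works in two-period cycles.

* In an odd period, pay nothing and record $y=(a/V)^{1/\alpha}$.
* If $\|y-1\|_\infty\le\delta$, post in the next period the bounty of depth $1$ on a set $S$ of consumer mass $p(S)=K\tau_N$ where the recorded revenue was highest.
* Otherwise, post the multiplier $M$ in the next period.

Consumer mass can be computed from the observed contents and revenues, since $p=q/y$. Apart from its tuning constants and $\tau_N$, the rule needs no information about the model or its training.

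**Theorem 5.2.** Assume Condition 2.2 with $\psi=I^{-1}\phi$, as holds for the likelihood estimators of Lemma 2.3. Fix $K$ large enough, $\delta$ small enough, and then $M$ large enough. For every $\eta\in[0,1]$ and every equilibrium selection, the lagged rule has $\mathcal L_N=O(\tau_N)$.

## 6 Examples

### 6.1 Maximum Likelihood in Dimension $k$

For maximum likelihood, we may choose coordinates in which $I=\Sigma=\mathrm{Id}$. The radially symmetric control problem is classical (Kruk, 2000; Hynd, 2012), and it gives explicit bounds on our constant.

**Proposition 6.1.** Suppose that $I=\Sigma=\mathrm{Id}$. The number
$$\frac{3k}{k+2}\,\kappa^{1/3}\Big(\frac{k+2}{4r_0}\Big)^{2/3}$$
is a lower bound for $\Lambda_*$ if $\mathcal K$ is contained in the centered ball of radius $r_0$. It is an upper bound if $\mathcal K$ contains that ball.

### 6.2 Two-Level GenAI Distribution

Consider the two-level example of Chaimanowong (2026), with $\alpha=1/2$ and $p$ uniform on $[0,1]$. Let $g_\theta=1+\theta\phi$, where $\phi=1$ on $[0,1/2]$ and $\phi=-1$ elsewhere. Retrain by maximum likelihood over $\Theta=[-1/2,1/2]$. Then $\mathcal K=[-1,1]$ and $\kappa=\gamma/8$, so
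$$\mathcal L_N^*(\eta)\sim\frac{\gamma^{1/3}}2\Big(\frac{3c_\eta}{4N}\Big)^{2/3}.$$

Take that paper's values $c=1-\gamma=0.15$. The minimum in (4) is at $\bar h=1$, so $c_1=15/8-\sqrt2\approx0.461$. The optimal loss is about $0.233N^{-2/3}$ without a detector and $0.110N^{-2/3}$ with a perfect one. By Corollary 4.3, at these market parameters the same ratio of about $2.11$ holds for every regular training procedure with $b_N=o(N^{-2/3})$.

## 7 Conclusion

Under regular retraining, the inability to detect GenAI acts on the platform's long-run problem as an increase in the price of human content from $c$ to $c_1$. The choice of payment rule matters more, since it can change the order of the loss.

Our analysis assumes a well-specified model of fixed dimension, trained only on the latest contents. Misspecified models, growing dimension and accumulated training data are left open. Proposition 3.2 makes no assumption about training, so it remains available in those settings whenever $g/p$ is uniformly close to one.

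# Appendix

## A Omitted Proofs

The constant $C$ may change from line to line. It never depends on $N$ or on the period.

### A.1 Proof of Lemma 2.3

Let $\hat\ell$ be the penalized empirical objective. Choose a closed ball $\mathbb B\subset\operatorname{int}\Theta$ about $0$ on which $\langle\nabla^2\ell\rangle\succeq J_0/2$.

Fix $\zeta>0$. If $\|q-p\|_1$ is small and $N$ is large, then $\hat\ell$ and $\nabla^2\hat\ell$ are uniformly within $\zeta$ of $\langle\ell\rangle$ and $\langle\nabla^2\ell\rangle$, outside an event of probability $Ce^{-N/C}$. This follows from Hoeffding's inequality on a finite net of $\Theta$. Since $0$ is the unique minimizer of $\langle\ell\rangle$, (R2) follows. For small $\zeta$, outside the same event, $\hat\theta_N\in\operatorname{int}\mathbb B$ and $\hat\ell$ is uniformly strongly convex on $\mathbb B$.

Put $J_\theta:=\int\nabla^2\ell(\theta,\cdot)g_\theta=J_0+O(|\theta|)$ and $\psi_\theta:=-J_\theta^{-1}\nabla\ell(\theta,\cdot)$. Then $\int\psi_\theta g_\theta=0$ and $\|\psi_\theta-\psi\|_\infty\le C|\theta|$. Expanding $\int\nabla\ell(\theta,\cdot)g_\theta=0$ to first order gives $\langle\psi\phi^\top\rangle=\mathrm{Id}$, so $\Sigma\succ0$. For the likelihood loss, $\nabla\ell(0,\cdot)=-\phi$, and the same identity gives $J_0=I$.

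Let $|\theta|$ and $D$ be small, and put $G_1:=\nabla\hat\ell(\theta)$ and $G_2:=\nabla^2\hat\ell(\theta)-J_\theta$. Both have $L^8$ norm at most $C(D+N^{-1/2}+\varsigma_N)$. Outside the exceptional event, strong convexity gives $|\hat\theta_N-\theta|\le C|G_1|$. Expanding $\nabla\hat\ell(\hat\theta_N)=0$ about $\theta$ then gives
$$\hat\theta_N-\theta=-J_\theta^{-1}G_1+O(|G_1|^2+|G_1||G_2|).$$
The first term equals $\frac1N\sum_i\psi_\theta(X_i)+b_N+O(\varsigma_N|\theta|)$, and $\varsigma_N\le C|b_N|$. On the exceptional event, $R$ is bounded. This proves (R3). $\square$

### A.2 Proof of Lemma 3.1

We use a potential function, in the manner of Beckmann, McGuire and Winsten (1956). Both kinds of scheme have the form $W=MV+W_0$ and $W^{\rm AI}=MV+\eta W_0$, with $W_0$ bounded and independent of $q$. Put $a':=a(1+M)$ and
$$\Phi(h):=\frac{a'}{1-\alpha}\langle y^{1-\alpha}\rangle+\big\langle(W_0-c-\eta\langle W_0s\rangle)h\big\rangle .$$
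This functional is concave and norm-continuous on the weakly compact set $\{0\le h\le1\}\subset L^2(p)$. It therefore has a maximizer $h$.

Let $h'$ be another strategy, with density ratio $y'$. By monotone convergence of difference quotients, the derivative of $\Phi$ at $h$ towards $h'$ is
$$\langle a'y^{-\alpha}(y'-y)\rangle+\big\langle(W_0-c-\eta\langle W_0s\rangle)(h'-h)\big\rangle\le0 .$$
Taking $h'\equiv1/2$ shows that $\langle y^{-\alpha}(1+s)\rangle<\infty$. Thus $u$ is finite, and the inequality becomes $\langle(V+W-u)(h'-h)\rangle\le0$ for every $h'$. This is (1).

A measurable selection of equilibria also exists. The maximizer of least norm is the limit of the maximizers of $\Phi(h)-\langle h^2\rangle/n$, which depend continuously on the data.

Under a multiplier, any equilibrium satisfies
$$a'\ge a'\langle y^{1-\alpha}\rangle=\langle(V+W)y\rangle\ge uH+(u-c)(1-H)\ge u-c .$$
Hence $a'y^{-\alpha}\le a'+c$ on $\{h<1\}$, while $y\ge1$ on $\{h=1\}$. Finally, $L\le\gamma+Ma\le1+M$. $\square$

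### A.3 Proof of Proposition 3.2

*Part 1.* Put $m:=1-H$. The ratio $y/(h+m)$ lies in $[1-e,1+e]$, and $\langle h+m\rangle=1$. The function $(h+m)^{-\alpha}$ is convex in $h$, and $h(h+m)^{-\alpha}$ is concave. Jensen's inequality gives
$$u\ge c+\langle Vs\rangle\ge c+a(1-e)(1+e)^{-\alpha},\qquad\langle Vh\rangle\le a(1-e)^{-\alpha}H .$$
By (1), $\langle Wh\rangle\ge uH-\langle Vh\rangle\ge(c-Ce)H\ge cH/2$.

Now let $L\le\delta_1$ and put $\delta:=e+H\le C(e+L)$, so that $|ms-1|\le\delta$. On $\{h>0\}$,
$$W\ge u-a(ms+h)^{-\alpha}\ge w(h)-C\delta .$$
Since $w(h)\ge c$, the payment density there is at least $W(h+\eta ms)\ge(1-C\delta)(h+\eta)w(h)$.

Since $f''$ is bounded on $[1/2,3]$ and $f(1)=f'(1)=0$, we also have
$$f(ms+h)\ge f(ms)+f(1+h)-C\delta h,\qquad|f(ms)-f(s)|\le C\delta H.\tag{6}$$
Add these bounds, use $\gamma f(1+h)+(h+\eta)w(h)\ge c_\eta h$ on $\{h>0\}$, and integrate. This gives $L\ge\gamma\langle f(s)\rangle+(c_\eta-C\delta)H$.

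*Part 2.* Now let $\delta=e+p(S)$. Part 1 gives $cH/2\le\langle Wh\rangle\le(a+c)p(S)$, so $|ms-1|\le C\delta$. Hence $V\le a+C\delta<u$ everywhere, and $h=0$ outside $S$. The definition of $u$ then gives $u=a+c+O(\delta)$.

On $S$, condition (1) says that $h$ is the point of $[0,1]$ nearest to
$$\Big(\frac a{u-w(\bar h)}\Big)^{1/\alpha}-ms=\bar h+O(\delta).$$
Consequently
$$L\le\gamma\langle f(ms)\rangle+\big(\gamma f(1+\bar h)+(\bar h+\eta)w(\bar h)+C\delta\big)p(S).$$
As in (6), $|f(ms)-f(s)|\le C\delta\,p(S)$, which finishes the proof. $\square$

### A.4 Proof of Lemma 4.1

We first show that divergence-free fields in $C_c^\infty$ are $L^1$-dense among the fields $F$ in (5).

Choose $\pi\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ equal to the identity on the unit ball, and put $\pi_n(z):=n\pi(z/n)$. Let $F_n$ be the image under $\pi_n$ of the vector measure $(\nabla\pi_n)F\,dz$, where $\nabla\pi_n$ is the Jacobian matrix. This measure has compact support. It is divergence-free, because for $\varphi\in C_c^\infty$,
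$$\int\nabla\varphi\cdot dF_n=\int\nabla\big(\varphi\circ\pi_n-\varphi(0)\big)\cdot F\,dz=0 .$$
Its total variation distance from $F\,dz$ is at most $C\int_{|z|>n}|F|$. Mollifying $F_n$ proves the density claim. In particular, $\int F=0$.

Finiteness of $\Lambda_\lambda$ is clear. Replacing $(\rho,F)$ by $(t^{-k}\rho(\cdot/t),\,t^{2-k}F(\cdot/t))$ proves the scaling identity. Together with $\Lambda_\lambda(\nu,b)=\Lambda_1(\lambda\nu,\lambda b)$, it gives the formula for $b=0$. Jensen's inequality and the triangle inequality give
$$\lambda\|-b\|_{\mathcal K}\le\Lambda_\lambda(\nu,b)\le\lambda\|-b\|_{\mathcal K}+\Lambda_*(\lambda\nu)^{2/3}.$$
This proves the formula for $\nu=0$, continuity there, and positivity for $b\ne0$. Continuity for $\nu>0$ follows from scaling, since $\Lambda_\lambda(1,\cdot)$ is Lipschitz.

It remains to show that $\Lambda_*>0$. Take $\varphi\in C_c^\infty$ with $\operatorname{tr}(\Sigma\nabla^2\varphi(0))>0$. Every admissible pair satisfies
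$$\tfrac12\int\operatorname{tr}(\Sigma\nabla^2\varphi)\rho=-\int\nabla\varphi\cdot\big(\tfrac12\Sigma\nabla\rho+F\big).$$
Along a sequence whose cost tends to zero, the right side would tend to zero. But $\rho$ would concentrate at the origin, so the left side would have a positive limit. $\square$

### A.5 Preliminary Estimates

*Time averages.* For a horizon $T\ge N$, let $\overline{\mathbb E}$ and $\overline{\mathbb P}$ refer to a uniformly chosen period $t\le T$. By (2) and (R2), for each $\delta>0$ there is $\delta''>0$ such that every strategy satisfies
$$\overline{\mathbb P}[|\theta|>\delta]\le\overline{\mathbb P}[L>\delta'']+\frac{C_\delta}N .\tag{7}$$
By Markov's inequality,
$$\overline{\mathbb P}[|\theta|+L>\delta]\le C_\delta\Big(\overline{\mathbb E}L+\frac1N\Big).\tag{8}$$

*One period.* Condition on a period with $|\theta|\le\delta_0$ and $D=\|q-g_\theta\|_1\le\delta_0$, and let $\theta'$ be the next parameter. Note that $D\le2H$. By (R3),
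$$\theta'=\theta+b_N+j+\xi+R,\qquad j:=\int\psi_\theta q=\langle\psi_\theta h\rangle=\langle\psi h\rangle+O(|\theta|H).\tag{9}$$
Here $|j|\le CD$. The sampling error $\xi$ has mean zero, with $\|\xi\|_{L^4}\le CN^{-1/2}$ and $N\operatorname{Cov}\xi=\Sigma+O(|\theta|+D)$.

**Lemma A.1.** Let $\epsilon,\Delta\to0$ with $1/(N\epsilon^2\Delta)\to\nu$ and $b_N/(\epsilon\Delta)\to b$. Put $z:=\theta/\epsilon$, $z':=\theta'/\epsilon$ and
$$\mathcal A\varphi:=b\cdot\nabla\varphi+\frac\nu2\operatorname{tr}(\Sigma\nabla^2\varphi).$$
For each $\varphi\in C_c^\infty(\mathbb R^k)$, uniformly over such periods,
$$\mathbb E\varphi(z')=\varphi(z+j/\epsilon)+\Delta\,\mathcal A\varphi(z)+O\Big(\frac{D^2}\epsilon+\Delta|\theta|+\frac{\Delta D}\epsilon\Big)+o(\Delta).$$

**Proof.** Dropping $R$ changes the expectation by at most $C\,\mathbb E|R|/\epsilon\le C(D^2/\epsilon+\epsilon\Delta+\Delta|\theta|)$. The vector $Y:=(b_N+\xi)/\epsilon$ satisfies
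$$\mathbb EY=\Delta b+o(\Delta),\qquad\mathbb EYY^\top=\Delta\big(\nu\Sigma+O(|\theta|+D)+o(1)\big),\qquad\mathbb E|Y|^3=O(\Delta^{3/2}).$$
Expand $\varphi$ to second order about $z+j/\epsilon$, and use $|\mathcal A\varphi(z+j/\epsilon)-\mathcal A\varphi(z)|\le CD/\epsilon$. $\square$

We will also use the telescoping identity
$$\overline{\mathbb E}[\varphi(z')-\varphi(z)]=O(1/N)\tag{10}$$
and the elementary inequality
$$|\theta+x|^4\le|\theta|^4+4|\theta|^2\theta\cdot x+C(|\theta|^2|x|^2+|x|^4).\tag{11}$$

### A.6 Proof of Theorem 4.2

Write $\tau:=\tau_N$ and $\epsilon=\Delta:=\sqrt\tau$. Then $1/N\le\epsilon^3$ and $|b_N|\le\epsilon^2$. Every subsequence has a further subsequence on which
$$\frac1{N\epsilon^3}\to\nu,\qquad\frac{b_N}{\epsilon^2}\to b,\qquad\nu^{2/3}+|b|=1 .$$
By Lemma 4.1, all the claims about the loss follow once we prove that $\mathcal L_N^*(\eta)/\tau\to\Lambda_{c_\eta}(\nu,b)$ along such a subsequence.

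*Part 1 (Lower bound).* It suffices to consider strategies with $\mathcal L_N=O(\tau)$. For each $N$, take any horizon $T\ge N$ with $\overline{\mathbb E}L\le\mathcal L_N+1/N$. All sufficiently long horizons have this property.

By (8), we can let $\delta_N\to0$ so slowly that the event $G:=\{|\theta|+L\le\delta_N\}$ satisfies $\overline{\mathbb P}[G^c]=o(\epsilon)$. On $G$, Proposition 3.2 and (3) give
$$L\ge(1-o(1))\big(Q(\theta)+c_\eta H\big).$$
After passing to a subsequence, we therefore have limits
$$Q_\infty:=\lim\overline{\mathbb E}[\mathbf 1_GQ(z)],\qquad H_\infty:=\lim\overline{\mathbb E}[\mathbf 1_GH/\tau],\qquad Q_\infty+c_\eta H_\infty\le\liminf\mathcal L_N/\tau.\tag{12}$$

Put $v:=\langle\psi h\rangle/H\in\mathcal K$, with $v:=0$ if $H=0$. Let $\mu_N$ be the law of $z$ under $\overline{\mathbb P}$, restricted to $G$. Define a measure $\omega_N$ on $\mathbb R^k\times\mathcal K$ by
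$$\int\Psi\,d\omega_N:=\overline{\mathbb E}\Big[\mathbf 1_G\frac H\tau\int_0^1\Psi\Big(z+\frac{rHv}\epsilon,v\Big)dr\Big].$$
On $G$ we have $|\theta|+H=o(1)$. Lemma A.1 and (9) then give
$$\frac{\mathbb E\varphi(z')-\varphi(z)}\epsilon=\mathcal A\varphi(z)+\frac H\tau\int_0^1v\cdot\nabla\varphi\Big(z+\frac{rHv}\epsilon\Big)dr+o(1)\Big(1+\frac H\tau\Big).$$
Average this identity and use (10). The periods outside $G$ contribute $o(1)$, since $\varphi$ is bounded. Hence
$$\int\mathcal A\varphi\,d\mu_N+\int v\cdot\nabla\varphi\,d\omega_N\to0 .$$

By (12), along a further subsequence $\mu_N$ converges weakly to a probability measure $\mu$ with $\int Q\,d\mu\le Q_\infty$. Also $\omega_N$ converges vaguely to a measure $\omega$ of mass at most $H_\infty$. The limits satisfy $\int\mathcal A\varphi\,d\mu+\int v\cdot\nabla\varphi\,d\omega=0$ for all $\varphi\in C_c^\infty$.

For a symmetric mollifier $\chi$, set
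$$\rho:=\chi*\mu,\qquad J(z):=\int\chi(z-\tilde z)\,v\,d\omega(\tilde z,v).$$
The last identity shows that $F:=J+b\rho-\frac\nu2\Sigma\nabla\rho$ is divergence-free. It is integrable, and $\int\|J\|_{\mathcal K}\le H_\infty$. Insert $(\rho,F)$ in (5) and shrink the mollifier to obtain
$$Q_\infty+\lambda H_\infty\ge\Lambda_\lambda(\nu,b)\qquad\text{for every }\lambda>0.\tag{13}$$
With $\lambda=c_\eta$ and (12), this is the lower bound.

*Part 2 (A target drift).* Fix $\zeta>0$. We construct a smooth field $B$, equal to $-z$ outside a ball, with two properties. First, exactly one probability measure $\mu_*$ satisfies
$$\int\Big(B\cdot\nabla\varphi+\frac\nu2\operatorname{tr}(\Sigma\nabla^2\varphi)\Big)d\mu_*=0\qquad\text{for all }\varphi\in C_c^\infty.\tag{14}$$
Second,
$$\int\big(Q+c_\eta\|B-b\|_{\mathcal K}\big)d\mu_*\le\Lambda_{c_\eta}(\nu,b)+\zeta.\tag{15}$$

If $\nu=0$, take $B(z)=-z$. Radially decreasing test functions show that $\mu_*$ is the point mass at $0$. Then (15) follows from Lemma 4.1.

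If $\nu>0$, note that the cost in (5) is continuous in the norm $\|(1+|z|^2)\rho\|_1+\|\nabla\rho\|_1+\|F\|_1$. By §A.4, we may take a nearly optimal $F$ in $C_c^\infty$. We may also cut off, mollify and normalize $\rho$, and then mix it with a small multiple of a Gaussian density. This gives a $\zeta$-optimal pair in which $\rho$ is smooth, positive, and proportional to $\exp(-z^\top(\nu\Sigma)^{-1}z)$ outside a ball. Then
$$B:=\frac{\frac\nu2\Sigma\nabla\rho+F}\rho,\qquad\mu_*:=\rho\,dz$$
satisfy (14) and (15), and $B=-z$ outside a ball.

For uniqueness we use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). Since $B$ is Lipschitz, it states here that every probability solution of (14) is a stationary law of the diffusion with drift $B$ and covariance $\nu\Sigma$. By Girsanov's theorem, the transition laws of this diffusion are equivalent to Lebesgue measure. It therefore has at most one stationary law.

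*Part 3 (Bounty sets).* We construct sets $S(v)$, depending measurably on small $v\in\mathbb R^k$, such that
$$\langle\psi\mathbf 1_{S(v)}\rangle=v,\qquad p(S(v))\le(1+\zeta)\|v\|_{\mathcal K}.\tag{16}$$

Partition $\mathcal X$, up to a null set, into finitely many cells $\mathcal X_i$ of positive mass on which $\psi$ has small oscillation. Let $v_i$ be the mean of $\psi$ on $\mathcal X_i$. Since $0\in\operatorname{int}\mathcal K$, a fine enough partition gives $\mathcal K\subset(1+\zeta)\operatorname{conv}\{v_i\}$. Triangulating the boundary of this polytope, we can write $v=\sum_in_i(v)v_i$ with measurable $n_i\ge0$ and $\sum_in_i(v)\le(1+\zeta)\|v\|_{\mathcal K}$.

Lyapunov's theorem states that a finite atomless measure with values in a Euclidean space has convex range. Repeated halving therefore gives increasing families $S_i(r)\subset\mathcal X_i$, for $r\in[0,1]$, with
$$p(S_i(r))=r\,p(\mathcal X_i),\qquad\langle\psi\mathbf 1_{S_i(r)}\rangle=r\,p(\mathcal X_i)v_i .$$
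The set $S(v):=\bigcup_iS_i\big(n_i(v)/p(\mathcal X_i)\big)$ satisfies (16).

*Part 4 (The strategy and its stability).* Fix $\bar h$ with $c_\eta(\bar h)\le c_\eta+\zeta$, and a small $\delta>0$. By Lemma 3.1 and (R2), we can fix a multiplier under which $\mathbb P[|\theta'|>\delta/2]=O(1/N)$ from every state. Post this multiplier when $|\theta|>\delta$. Otherwise, post the bounty of depth $\bar h$ on
$$S=S\big(\tau(B(z)-b)/\bar h\big).$$
The argument is $O(\epsilon)$, so $S$ is defined for large $N$. Everything below holds for any equilibrium selection.

Consider a bounty period and put $\sigma:=\epsilon+|\theta|=\epsilon(1+|z|)$. By (16), Proposition 3.2 and (9),
$$p(S)+D\le C\epsilon\sigma,\qquad j=\tau(B(z)-b)+O(\epsilon\sigma^2),\tag{17}$$
with constants independent of $\delta$. Since $\tau B(z)=-\epsilon\theta+O(\epsilon^2)$, it follows that
$$\mathbb E[\theta'-\theta]=-\epsilon\theta+O(\epsilon^2+\epsilon|\theta|^2),\qquad\|\theta'-\theta\|_{L^4}\le C(\epsilon|\theta|+\epsilon^{3/2}).$$
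By (11),
$$\mathbb E|\theta'|^4\le(1-4\epsilon)|\theta|^4+C\big(\epsilon|\theta|^5+\epsilon^2|\theta|^3+\epsilon^2|\theta|^4+\epsilon^3|\theta|^2+\epsilon^6\big).$$
For small $\delta$ and large $N$, Young's inequality turns this into
$$\mathbb E|\theta'|^4\le(1-\epsilon)|\theta|^4+C\epsilon^5 .$$
The same bound holds in multiplier periods, where $\mathbb E|\theta'|^4\le(\delta/2)^4+O(1/N)$. Hence $\limsup_t\mathbb E|\theta_t|^4\le C\epsilon^4$.

*Part 5 (Upper bound).* Choose horizons $T\ge N$ with $\overline{\mathbb E}|z|^4\le C$ and $\overline{\mathbb E}L\ge\mathcal L_N-1/N$. Multiplier periods have frequency $O(\epsilon^4)$ and bounded loss. In bounty periods, Lemma A.1 and (17) give
$$\frac{\mathbb E\varphi(z')-\varphi(z)}\epsilon=\mathcal A\varphi(z)+(B(z)-b)\cdot\nabla\varphi(z)+O\big(\epsilon(1+|z|)^2\big)+o(1).$$
By (10), every weak limit of the laws of $z$ under $\overline{\mathbb P}$ satisfies (14). These laws are tight, so they converge to $\mu_*$.

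In bounty periods, Proposition 3.2, (3) and (16) give
$$\frac L\tau\le Q(z)+(1+\zeta)(c_\eta+\zeta)\|B(z)-b\|_{\mathcal K}+O\big(\epsilon(1+|z|)^3\big).$$
The fourth-moment bound allows us to pass to the limit. By (15),
$$\limsup\mathcal L_N/\tau\le(1+\zeta)(1+\zeta/c)\big(\Lambda_{c_\eta}(\nu,b)+\zeta\big).$$
Letting $\zeta\to0$ proves the upper bound.

*Part 6 (The human share).* Suppose that $b_N=o(N^{-2/3})$, so that $(\nu,b)=(1,0)$. Apply Part 1 to asymptotically optimal strategies. By (12) and (13),
$$Q_\infty+\lambda H_\infty\ge\Lambda_*\lambda^{2/3}\quad\text{for all }\lambda>0,$$
with equality at $\lambda=c_\eta$. Differentiating there gives $H_\infty=\frac23\Lambda_*c_\eta^{-1/3}$.

Equality also forces $\overline{\mathbb E}[L\mathbf 1_{G^c}]=o(\tau)$. Fix a small $\delta$. Since $\{L>\delta''\}\subset G^c$ for large $N$, (7) gives $\overline{\mathbb P}[|\theta|>\delta]=o(\tau)$. On $\{|\theta|\le\delta\}$ we have $H\le2L/c$. Thus $\overline{\mathbb E}[H\mathbf 1_{G^c}]=o(\tau)$, and $\overline{\mathbb E}H/\tau\to H_\infty$.

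This holds for any choice of sufficiently long horizons. It therefore holds for both the upper and the lower long-run average. $\square$

### A.7 Proof of Theorem 5.1

*Part 1 (No over-supply).* We claim that under a revenue-monotone scheme, $y\le1$ on $\{h>0\}$. Suppose instead that $h>0$ and $y>1$ on a set of positive mass. The total reward $V+W$ is strictly increasing in $V$, so (1) implies $y>1$ on $\{h<1\}$. Since $y\ge1$ on $\{h=1\}$, we get $\langle y\rangle>1$, a contradiction.

*Part 2 (Corrections are weak).* Fix a small $\delta$ and put $G:=\{|\theta|+L\le\delta\}$. We claim that on $G$,
$$|\theta|^2\le CL,\qquad D\le CL|\theta|.\tag{18}$$
The first bound follows from Proposition 3.2 and (3). For the second, note that $e=\|s-1\|_\infty\le C|\theta|$ and $H\le2L/c$.

If creation is untargeted, then $D=H\|p-g_\theta\|_1\le He$, which suffices.

In a period of the first type, put $A:=\{h>0\}$. On $A$ we have $W\ge u-V\ge c/2$ and $(1-H)s\ge1/2$. The payments to GenAI contents alone give $L\ge\eta c\,p(A)/4$. By Part 1, $h\le e+H$, so $H\le p(A)(e+H)$. For small $\delta$ we have $p(A)\le1/2$. Therefore $D\le2H\le4p(A)e\le CL|\theta|$.

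*Part 3 (Contradiction).* Put $\Delta=\epsilon^2:=N^{-1/2}+|b_N|^{2/3}$. If the theorem fails, there are strategies and horizons $T\ge N$ with $\overline{\mathbb E}L=o(\Delta)$ along a subsequence. By (8), $\overline{\mathbb P}[G^c]=o(\Delta)$.

Along a further subsequence, Lemma A.1 applies with $\nu^{1/2}+|b|^{2/3}=1$. We can therefore choose a smooth $\varphi$, supported in the unit ball, with $\mathcal A\varphi(0)=1$. We claim that on $G$,
$$\mathbb E\varphi(z')-\varphi(z)=\Delta\,\mathcal A\varphi(z)+O(L)+o(\Delta).\tag{19}$$
For $|z|\le2$, this follows from Lemma A.1, since $D/\epsilon\le CL$ by (18). For $|z|>2$, both $\varphi(z)$ and $\mathcal A\varphi(z)$ vanish, and
$$|\mathbb E\varphi(z')|\le C\,\mathbb P\Big[|\theta'-\theta|\ge\frac{|\theta|}2\Big]\le C\,\frac{D^2+N^{-1}+|b_N|^2}{|\theta|^2}\le C(L^2+\epsilon^2)\le CL .$$
The last step uses $\epsilon^2\le|\theta|^2\le CL$.

By (18), $\overline{\mathbb E}[\mathbf 1_G|z|^2]\to0$. Average (19), divide by $\Delta$, and use (10). The limit is $0=\mathcal A\varphi(0)=1$, a contradiction. $\square$

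### A.8 Proof of Theorem 5.2

Write $\tau=\epsilon^2:=\tau_N$. After a linear change of parameter, which affects only constants, we may assume that $I=\mathrm{Id}$ and $\psi=\phi$.

For each unit vector $n$, the variable $n\cdot\phi$ has mean zero and variance one, and is bounded by $\|\phi\|_\infty$. Its negative part therefore has mean at least $1/(2\|\phi\|_\infty)$. Hence there is $\kappa_0>0$ with
$$p(\{n\cdot\phi\le-\kappa_0\})\ge\kappa_0\qquad\text{for all unit vectors }n.\tag{20}$$

Let $\theta,\theta',\theta''$ be the parameters in an odd period and the next two periods. We will prove that, conditionally on the history up to the odd period,
$$\mathbb E|\theta''|^4\le|\theta|^4-\tau|\theta|^3+C\epsilon^5,\tag{21}$$
and that the expected loss of the cycle is at most $C(|\theta|^2+\tau)$. These two bounds suffice. Summing (21) bounds the long-run average of $\mathbb E|\theta|^3$ over odd periods by $C\epsilon^3$. The average of $\mathbb E|\theta|^2$ is then $O(\tau)$ by Jensen's inequality.

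*Case 1: $\|y-1\|_\infty>\delta$.* By Proposition 3.2 with $S=\emptyset$, this requires $\|s-1\|_\infty>\delta$. Thus $|\theta|\ge\delta_2$ for some $\delta_2=\delta_2(\delta)>0$. For large $M$, Lemma 3.1 and (R2) give $\mathbb E|\theta''|^4\le(\delta_2/2)^4+O(1/N)$, which implies (21). The loss is bounded, and hence at most $C|\theta|^2$.

*Case 2: $\|y-1\|_\infty\le\delta$.* Here
$$V\le a(1-\delta)^{-\alpha}<c+a(1+\delta)^{-\alpha}\le u,$$
so $h=0$ and $y=s$. By (R1), $|\theta|\le C_0\delta$.

The set $S$ carries the smallest values of $s$, and $p(S)<\kappa_0$ for large $N$. By (20) and (R1), on $S$,
$$\theta\cdot\phi\le-\kappa_0|\theta|+2C_0|\theta|^2\le-\kappa_0|\theta|/2 .$$

In the odd period $D=0$. By (9),
$$|\mathbb E[\theta'-\theta]|\le C\tau,\qquad\|\theta'-\theta\|_{L^4}\le C\epsilon^{3/2}.$$
The event $\mathcal E:=\{|\theta'-\theta|\le\delta\}$ therefore fails with probability $O(\epsilon^6)$.

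On $\mathcal E$, Proposition 3.2 applies in the even period. It gives $h\ge1/2$ on $S$ and $h=0$ elsewhere. For small $\delta$ we also have $\theta\cdot\psi_{\theta'}\le-\kappa_0|\theta|/4$ on $S$. The even period thus has
$$\theta\cdot j\le-\kappa_0K\tau|\theta|/8,\qquad D\le2K\tau,\qquad|b_N|+\|R\|_{L^4}\le C\tau .$$
Outside $\mathcal E$, the increments are bounded. For large $N$, we obtain
$$\theta\cdot\mathbb E[\theta''-\theta]\le(C_1-\kappa_0K/16)\,\tau|\theta|,\qquad\|\theta''-\theta\|_{L^4}\le C\epsilon^{3/2},$$
where $C_1$ does not depend on $K$ or $\delta$.

Take $K\ge16(C_1+1)/\kappa_0$. Then (11) gives
$$\mathbb E|\theta''|^4\le|\theta|^4-4\tau|\theta|^3+C(\epsilon^3|\theta|^2+\epsilon^6),$$
and Young's inequality gives (21).

Finally, the odd period loses at most $C|\theta|^2$. The even period loses at most $C(|\theta'|^2+\tau)$ on $\mathcal E$, and a bounded amount otherwise. The expected loss of the cycle is therefore at most $C(|\theta|^2+\tau)$. $\square$

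### A.9 Proof of Proposition 6.1

Enlarging $\mathcal K$ decreases (5), so it suffices to evaluate (5) when $\|v\|_{\mathcal K}=|v|/r_0$. Define $r$ by $r^3=(k+2)/(4\kappa r_0)$. The claimed value is $3\kappa kr^2/(k+2)$.

For the upper bound, take $F=0$ and let $\rho$ run through mollifications of the uniform density on the ball of radius $r$. The costs converge to
$$\frac{\kappa kr^2}{k+2}+\frac k{2r_0r}=\frac{3\kappa kr^2}{k+2}.$$

For the lower bound, define
$$U(z):=\frac{z(3r^2-|z|^2)}{2r_0r^3}\quad(|z|\le r),\qquad U(z):=\frac z{r_0|z|}\quad(|z|>r).$$
This is a $C^1$ gradient field with $|U|\le1/r_0$ and bounded divergence. By the density statement in §A.4, $\int U\cdot F=0$ for every admissible $F$. The cost of any pair $(\rho,F)$ is therefore at least
$$\int\kappa|z|^2\rho-\int U\cdot\big(\tfrac12\nabla\rho+F\big)=\int\big(\kappa|z|^2+\tfrac12\operatorname{div}U\big)\rho .$$
The function in parentheses on the right equals $3\kappa kr^2/(k+2)$ for $|z|\le r$. For $|z|\ge r$ it equals $\kappa|z|^2+(k-1)/(2r_0|z|)$, which starts at the same value and increases with $|z|$. $\square$
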